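# An $O(\sqrt{k})$-Approximation for Targeted Influence Maximization with Non-Target Constraints in Undirected Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Constrained Targeted Influence Maximization problem asks for at most $k$ seeds that influence as many target nodes as possible, while influencing at most $\theta$ non-target nodes in expectation. The greedy guarantee of Somisetty (2017) and its later refinements carry an additive error that depends on the network. We remove this error for undirected networks under the Independent Cascade model, with arbitrary edge probabilities.

Given exact spread values, a multi-greedy algorithm respects both constraints and achieves at least a $1/(24\sqrt k)$ fraction of the optimum. The same seed set achieves a $(1-1/e)$ fraction of the optimum for the threshold $\theta/(12\sqrt k)$. For thresholds of at least one, simulation gives a polynomial-time version with arbitrarily small errors in the value and the threshold.

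Assuming the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the exponent $1/2$ in the approximation ratio is optimal, and directed networks admit no $k^{1-\epsilon}$-approximation.

## CHAPTER 1. INTRODUCTION

A campaign on a social network starts with a few individuals, called seeds, and relies on them to pass its message along. The campaign chooses the seeds but does not control where the message goes. When part of the population should not be reached, a good seed set has to balance two spreads produced by one diffusion process.

### 1.1 Background

Kempe et al. (2003) showed that the expected spread in the Independent Cascade (IC) model is monotone and submodular. Greedy selection of $k$ seeds is therefore a $(1-1/e)$-approximation.

This argument does not survive an upper bound on a second spread. The seeds of an optimal solution may all reach the same non-targets. They are then cheap together, although each looks expensive alone.

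### 1.2 Driving Problem

Somisetty (2017) introduced Constrained Targeted Influence Maximization (CTIM). Let $\sigma_T(S)$ and $\sigma_N(S)$ be the expected numbers of targets and non-targets influenced by $S$. Let $OPT_{k,\theta}$ be the maximum of $\sigma_T(S)$ subject to $|S|\le k$ and $\sigma_N(S)\le\theta$. The main approximation theorem of that thesis (its Theorem 2) states that the greedy solution satisfies

$$\sigma_T(S)\ \ge\ (1-1/e)\,\big[OPT_{k,1}-k\cdot \mathit{Diff}_\theta\big], \tag{1.1}$$

where $\mathit{Diff}_\theta$ depends on the network. As we explain in Section 2.2, the right side is at most zero whenever the threshold excludes some set of at most $k$ seeds.

We ask two questions. When can the additive error be deleted? What is the best purely multiplicative guarantee against the true optimum $OPT_{k,\theta}$?

### 1.3 Contributions

We give a variant of the Multi-Greedy algorithm of Somisetty (2017) that uses $O(k^2n)$ spread evaluations on a network with $n$ nodes. As in (1.1), suppose that the evaluations are exact. On every **undirected** network the output $S$ is feasible and satisfies

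$$\sigma_T(S)\ge \frac{OPT_{k,\theta}}{24\sqrt k}
\qquad\text{and}\qquad
\sigma_T(S)\ge (1-1/e)\,OPT_{k,\;\theta/(12\sqrt k)}$$

(Theorem 2). In particular, (1.1) holds with no additive error once $\theta\ge12\sqrt k$. These factors do not depend on the size of the network, its degrees, its probabilities or its labels. Four of the six networks studied in the thesis are undirected. Theorem 4 replaces exact evaluation by simulation, with arbitrarily small errors.

Assuming the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we also show that the exponent in the first guarantee is optimal, and that the guarantee cannot extend to directed networks (Theorem 1).

| Networks | Ratio against $OPT_{k,\theta}$ | Conditionally hard, for every $\epsilon>0$ |
|---|---|---|
| Undirected | $24\sqrt k$ | $k^{1/2-\epsilon}$ |
| Directed | $k$ (best single seed) | $k^{1-\epsilon}$ |

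The reason for the gap is that, in an undirected network, seeds that reach the same non-target also reach one another. Heavy overlap among non-targets therefore makes the seeds partly redundant for the targets too. Theorem 3 expresses this as an inequality for percolation and is the main step of the proof.

### 1.4 Organization

Chapter 2 reviews earlier work and states the correlation inequalities that we use. Chapter 3 defines the problem, proves its hardness, and presents and analyzes the algorithm. Chapter 4 summarizes the results and lists open questions.

## CHAPTER 2. REVIEW OF LITERATURE

### 2.1 Independent Cascade Model

In the IC model the seeds start active. Each newly active node $u$ makes one independent attempt on each neighbor $v$, which succeeds with probability $p(u,v)$. We call the network *undirected* if $p(u,v)=p(v,u)$ for all $u,v$.

On an undirected network, at most one attempt along an edge can affect the outcome. We may therefore declare each edge *open* independently with its probability. The influenced nodes are those joined to a seed by an open path (Kempe et al. (2003)). This is bond percolation.

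We write $C(u)$ for the *cluster* of $u$, that is, the nodes of its open component. We write $X\leftrightarrow Y$ if some cluster meets both $X$ and $Y$, and $X\nleftrightarrow Y$ otherwise.

### 2.2 Greedy Algorithms with Non-Target Constraints

In (1.1), $\mathit{Diff}_\theta=\mathit{Best}_\theta-\mathit{LGain}_\theta$. The first term is the largest target spread of a node whose non-target spread is at most $\theta+1$. The second is the least gain from adding a node to a set of size at most $k$, where an addition that violates the threshold has gain zero.

Subadditivity gives $OPT_{k,1}\le k\cdot\mathit{Best}_\theta$. If some set of size at most $k$ violates the threshold, then $\mathit{LGain}_\theta=0$, and the right side of (1.1) is at most zero.

The thesis also compares greedy with a *robust* optimum, which must stay feasible after any $k$ targets are added. It proposes Multi-Greedy, which keeps several partial solutions, but gives it no guarantee beyond those of greedy.

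Padmanabhan et al. (2018) give a greedy bound with a network-dependent additive error, and show that constant-factor approximation is quasi-NP-hard. Padmanabhan et al. (2023) treat general submodular functions and make the additive error efficiently computable.

### 2.3 Variations of the Problem

Iyer and Bilmes (2013) maximize a submodular function under a submodular budget. Their bicriteria algorithms relax the budget by a factor that, in the worst case, is either the size of a feasible set or $O(\sqrt n\log n)$.

Chlamtáč et al. (2023) give an $\tilde O(m^{1/3})$-approximation for Partial Red-Blue Set Cover with $m$ sets. In our terms, this relaxes the threshold of a deterministic network by $\tilde O(n^{1/3})$ and places no bound on the number of seeds.

These results also apply to directed networks. For undirected networks, our relaxation factor is independent of $n$, and our first guarantee needs no relaxation.

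Undirected networks are known to help in other influence problems. Khanna and Lucier (2014) show that unconstrained greedy beats $1-1/e$ on them. De Azevedo and Hennebelle (2026) prove an $O(\sqrt k)$ bound for a different quantity, the adaptivity gap.

### 2.4 Correlation Inequalities

For $X\subseteq V$, let $\mathcal E_X$ be the set of edges on open paths that start in $X$.

**BHK inequality** (van den Berg et al. (2006), Theorem 2.1 with $q=1$). *Let $X$ and $Y$ be disjoint sets of nodes. Take two functions of $(\mathcal E_X,\mathcal E_Y)$, each increasing in $\mathcal E_X$ and decreasing in $\mathcal E_Y$. Conditioned on $X\nleftrightarrow Y$, their covariance is nonnegative.*

For $Y=\emptyset$ this is Harris's inequality.

A set of edges *certifies* an event in a configuration if every configuration with the same states on those edges belongs to the event.

**Reimer's inequality** (Reimer (2000)). *The probability that two events are certified by disjoint sets of edges is at most the product of their probabilities.*

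Our Lemma 1 rests on a superadditivity lemma of Kozma and Nitzan (2024, Lemma 2), whose short proof we include. We do not need their stronger gluing conjecture, which has since been proved (see Gouéré (2026)).

Our Lemma 2 adapts the tree-splitting argument of Hutchcroft (2021) to weighted clusters that avoid a given set. When that set is empty, a bound of the same form also follows from a three-point inequality of Gladkov (2024).

## CHAPTER 3. PROPOSED METHOD

### 3.1 Problem Definition

The nodes of $G=(V,E)$ are partitioned into targets $T$ and non-targets $N$, and $n=|V|$. On an undirected network,

$$\sigma_T(S)=\sum_{u\in T}\Pr[u\leftrightarrow S],\qquad \sigma_N(S)=\sum_{u\in N}\Pr[u\leftrightarrow S].$$

Both functions are monotone, submodular and zero at $\emptyset$. For a set function $f$ we write $f(Q\mid S)=f(S\cup Q)-f(S)$.

**Problem 1 (CTIM).** *Given $1\le k\le n$ and $\theta>0$, maximize $\sigma_T(S)$ over the sets $S\subseteq V$ with $|S|\le k$ and $\sigma_N(S)\le\theta$.*

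#### 3.1.1 Complexity

We use the Small Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer (2010) only through the following consequence.

**Biclique gap** (Manurangsi (2017), Lemma 9). *Assume SSEH and fix $\delta>0$. Given a bipartite graph with sides $L,R$ of size $r$, it is NP-hard to distinguish between the following cases.*

- *YES: there is a biclique with at least $(1/2-\delta)r$ nodes on each side.*
- *NO: there is no biclique with at least $\delta r$ nodes on each side.*

**Theorem 1.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $\epsilon>0$. No randomized polynomial-time algorithm finds, on every undirected instance and with probability at least $2/3$, a set $S$ with*

$$\sigma_N(S)\le\tfrac32\theta\qquad\text{and}\qquad\sigma_T(S)\ge OPT_{k,\theta}/n^{1/2-\epsilon}.$$

*This holds even if all edges have the same probability. For directed networks it holds with $n^{1-\epsilon}$ in place of $n^{1/2-\epsilon}$. Since $k\le n$, both statements also hold with $k$ in place of $n$.*

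*Proof.* Fix an integer $c\ge3$, sufficiently large in terms of $\epsilon$. Take a biclique instance with $\delta=3^{-c}$ and $r$ large. We first amplify the gap by the standard randomized product, as Manurangsi (2017) does.

Put $\ell=\lceil\log_3r\rceil$, $q=3^\ell$ and $m=q^c=\delta^{-\ell}$, so that $r\le q<3r$. For each $j\in\{1,\dots,m\}$, draw $\ell$ independent uniform nodes of $L$. Let $e_j$ be the set of nodes of $R$ that are non-adjacent to at least one of them. The following hold with probability $1-o(1)$.

- In the YES case, some set $R_0\subseteq R$ of size at least $(1/2-\delta)r$ is disjoint from at least $m/(2q)$ of the sets $e_j$. To see this, let $L_0,R_0$ be the sides of the biclique. All $\ell$ draws fall in $L_0$ with probability at least $3^{-\ell}=1/q$, and a Chernoff bound applies.
- In the NO case, every $Z\subseteq R$ with $|Z|\ge\delta r$ is disjoint from at most $r$ of the sets $e_j$. Indeed, fewer than $\delta r$ nodes of $L$ are adjacent to all of $Z$, so $\Pr[e_j\cap Z=\emptyset]\le1/m$. A union bound gives failure probability at most $2^r\binom mr m^{-r}\le2^r/r!$.

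Now let $M=100mr^2$. The non-targets are the nodes of $R$. For each $j$, create $M$ targets and join each of them to every node of $e_j$ by an undirected edge of probability $1/M$. Set $k=mM$ and $\theta=0.55r$. Then $n\le101q^{2c+2}$.

In the YES case, seed all targets created for the sets $e_j$ that miss $R_0$. A node of $R_0$ can be influenced only if some target has two open edges. This has probability at most $mM\binom r2M^{-2}\le1/200$. The non-target spread is therefore at most $(1/2+\delta+1/200)r\le\theta$, and

$$OPT_{k,\theta}\ge Mm/(2q).$$

In the NO case, suppose that $\sigma_N(S)\le\frac32\theta=0.825r$. Let $Z$ consist of the non-targets with fewer than $3M$ neighbors in $S$. Every other non-target is influenced with probability at least $1-e^{-3}>0.95$, so $|Z|\ge0.13r\ge\delta r$.

At most $3Mr$ targets in $S$ have a neighbor in $Z$, and at most $Mr$ targets have no neighbor in $Z$. A target outside $S$ needs an open edge to be influenced, and the expected number of open edges is at most $mr\le Mr$. Hence

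$$\sigma_T(S)\le5Mr.$$

The two values differ by a factor of at least $q^{c-2}/10$. For large $c$ and $r$ this exceeds $2n^{1/2-\epsilon}$. Estimating the target spread of the algorithm's output by simulation would thus distinguish the two cases.

For directed networks, take $M=1$ and direct each edge toward its non-target, with probability one. The YES case has optimum at least $m/(2q)$. In the NO case at least $0.175r$ non-targets stay uninfluenced, so $\sigma_T(S)\le r$. The gap is at least $q^{c-2}/2$, while $n\le2q^c$. □

### 3.2 Algorithms for Targeted Influence Maximization

#### 3.2.1 Multi-Greedy Algorithm with a Grid

The idea of keeping one partial solution for each level of non-target spread is due to Somisetty (2017). We space the levels $\theta/(10k)$ apart and allow a set to pass to the next round unchanged.

> **Algorithm 1: GridMultiGreedy**
>
> **Data:** functions $f=\sigma_T$ and $g=\sigma_N$, budget $k$, threshold $\theta$
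>
> 1. Set $\Delta=\theta/(10k)$ and $\mathcal F_0=\{\emptyset\}$.
> 2. For $i=1$ to $k$:
>    - Form all candidates $S\cup Q$ with $S\in\mathcal F_{i-1}$, $Q\subseteq V$, $|Q|\le1$ and $g(S\cup Q)\le\theta$.
>    - Group the candidates by $\lfloor g(S\cup Q)/\Delta\rfloor$.
>    - From each nonempty group, put one candidate with the largest $f$ into $\mathcal F_i$.
> 3. Return a set of $\mathcal F_k$ with the largest $f$.

Each $\mathcal F_i$ has at most $10k+1$ sets, so the algorithm makes $O(k^2n)$ evaluations.

**Theorem 2.** *On an undirected network, with exact spread values, Algorithm 1 returns a set $S$ with $|S|\le k$ and $\sigma_N(S)\le\theta$. For every $0<\tau\le\theta$ it satisfies:*

*(a)* $\displaystyle\ \sigma_T(S)\ge\frac16\min\Big\{1,\frac{\theta}{4\sqrt k\,\tau}\Big\}\,OPT_{k,\tau}$;

*(b) if $\theta\ge12\sqrt k\,\tau$, then* $\ \sigma_T(S)\ge(1-1/e)\,OPT_{k,\tau}$.

The guarantees of Section 1.3 are the cases $\tau=\theta$ and $\tau=\theta/(12\sqrt k)$. The proof takes the next two sections.

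On any network, directed or not, the output is at least as good as the best feasible single seed. Its value is therefore at least $OPT_{k,\theta}/k$. It also always satisfies (1.1). Indeed, if the threshold excludes no set of size at most $k$, the usual greedy analysis applies to the best set of each round. Otherwise the right side of (1.1) is at most zero.

#### 3.2.2 Replacing a Seed Set by Weighted Single Seeds

Think of $S$ as a partial solution and $O$ as an optimal one. We look for weights on $O$ under which single seeds account for all the remaining influence of $O$, without counting any node too heavily. Unit weights achieve the first goal, but can overcount by a factor of $|O|$.

**Theorem 3.** *For every undirected network and all $S,O\subseteq V$, there is a vector $d\in[0,1]^O$ such that every node $u$ satisfies*

$$\Pr[u\leftrightarrow O,\ u\nleftrightarrow S]\ \le\ \sum_{v\in O}d_v\Pr[u\leftrightarrow v,\ u\nleftrightarrow S]\ \le\ 4\sqrt{|O|}\,\Pr[u\leftrightarrow O]. \tag{3.1}$$

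The square root cannot be avoided. Take $S=\emptyset$, and let $O$ be the $k$ leaves of a star whose edges have probability $1/\sqrt k$. Summing the left inequality over the leaves gives $\sum_v d_v\ge k/2$. At the center, the middle term is then at least $\sqrt k/2$.

We begin with two reductions. All terms of (3.1) are continuous in the edge probabilities, and $[0,1]^O$ is compact. We may therefore assume that the graph is complete and all probabilities lie in $(0,1)$. Every event on which we condition below then has positive probability. We may also give weight zero to $O\cap S$, and assume that $O$ is nonempty and disjoint from $S$.

Define the symmetric matrix

$$K(u,v)=\Pr[u\leftrightarrow v,\ u\nleftrightarrow S].$$

Weight vectors are extended by zero to $V$, and $d(X)=\sum_{v\in X}d_v$. The middle term of (3.1) is $(Kd)(u)$. The next two lemmas bound it from below and from above.

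**Lemma 1.** *Let $A\subseteq V\setminus S$ be nonempty, and let $d\ge0$ be supported on $A$. Suppose that $(Kd)(a)\ge K(a,a)$ for every $a\in A$. Then every node $u$ satisfies*

$$(Kd)(u)\ge\Pr\big[\,|C(u)\cap A|=1,\ u\nleftrightarrow S\,\big].$$

*Proof.* Put $W=A\cup S$. For nonempty $X\subseteq A$, define

$$D_X=\{X\nleftrightarrow W\setminus X\},\qquad I_X=\bigcap_{a\in X}D_{\{a\}},\qquad J_X=D_X\cap\{X\text{ lies in one cluster}\}.$$

Let $\phi_a=\Pr[u\leftrightarrow a\mid D_{\{a\}}]$. Following Kozma and Nitzan (2024), we show that

$$\sum_{a\in X}\phi_a\ \le\ \Pr[u\leftrightarrow X\mid I_X]\ \le\ \Pr[u\leftrightarrow X\mid D_X]\ \le\ \Pr[u\leftrightarrow X\mid J_X]. \tag{3.2}$$

Fix $a\in X$. On $D_{\{a\}}$, the event $I_X$ says that no node of $X\setminus\{a\}$ is joined to another node of $W\setminus\{a\}$. This is decreasing in $\mathcal E_{W\setminus\{a\}}$, while $u\leftrightarrow a$ is increasing in $\mathcal E_{\{a\}}$. The BHK inequality gives $\phi_a\le\Pr[u\leftrightarrow a\mid I_X]$. On $I_X$ the events $u\leftrightarrow a$, for $a\in X$, are disjoint. Summing gives the first inequality.

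On $D_X$, the event $I_X$ says that no two nodes of $X$ are joined, which is decreasing in $\mathcal E_X$. On $D_X$, the events $J_X$ and $u\leftrightarrow X$ are increasing in $\mathcal E_X$. Applying the BHK inequality to $u\leftrightarrow X$, first with the complement of $I_X$ and then with $J_X$, gives the other two inequalities.

For $b\in A$, split according to the value $X$ of $C(b)\cap W$. By (3.2),

$$K(u,b)=\sum_{X:\,b\in X\subseteq A}\Pr[u\leftrightarrow X,\ J_X]\ \ge\sum_{X:\,b\in X\subseteq A}\Pr[J_X]\sum_{a\in X}\phi_a=\sum_{a\in A}\phi_aK(a,b).$$

Multiply by $d_b$ and sum over $b$. Since $(Kd)(a)\ge K(a,a)\ge\Pr[D_{\{a\}}]$, we obtain

$$(Kd)(u)\ge\sum_{a\in A}\phi_a\Pr[D_{\{a\}}]=\sum_{a\in A}\Pr\big[C(u)\cap W=\{a\}\big].$$

This is the required bound. □

**Lemma 2.** *Let $A\subseteq V\setminus S$, and let $d\ge0$ be supported on $A$. Then every node $u$ satisfies*

$$(Kd)(u)\le2\sqrt{d^{\mathsf T}Kd}\ \Pr[u\leftrightarrow A].$$

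*Proof.* For each node $v$, let $Z_v=d(C(v))$ if $v\nleftrightarrow S$, and $Z_v=0$ otherwise. Let $Z^*=\max_vZ_v$. Then $\mathbb E Z_u=(Kd)(u)$. Summing over the clusters $C$ that avoid $S$ gives

$$\mathbb E\big[(Z^*)^2\big]\le\mathbb E\sum_{C:\,C\cap S=\emptyset}d(C)^2=d^{\mathsf T}Kd. \tag{3.3}$$

We claim that, for every $t\ge0$,

$$\Pr[Z_u>2t]\le\Pr[u\leftrightarrow A]\,\Pr[Z^*>t]. \tag{3.4}$$

Suppose that $Z_u>2t$. Then $C(u)$ meets $A$ and avoids $S$. Take an open spanning tree of $C(u)$, root it at $u$, and keep only the paths from $u$ to the nodes of $A$. Walk down from $u$ to the first node $b$ that lies in $A$ or has at least two children. The subtree at $b$ contains all of $A\cap C(u)$, so its weight is $Z_u$.

- If $b\in A$, let $\pi$ be the path from $u$ to $b$, and let $H$ be the subtree at $b$.
- Otherwise, choose a child of $b$ whose subtree has weight at most $Z_u/2$. Let $\pi$ be a tree path from $u$ to a node of $A$ in that child's subtree. Let $H$ be the subtree at $b$ with this branch removed.

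In both cases $\pi$ and $H$ share no edge, and $d(H)>t$. The edges of $\pi$ certify $u\leftrightarrow A$.

The open edges of $H$, together with the closed edges that have exactly one end in $C(u)$, certify $Z^*>t$. They force $H$ to lie in a cluster contained in the present set $C(u)$, and this set avoids $S$. The two certificates are disjoint, so Reimer's inequality gives (3.4).

Integrating (3.4) over $t$ yields $\mathbb EZ_u\le2\Pr[u\leftrightarrow A]\,\mathbb EZ^*$. Now apply the Cauchy–Schwarz inequality and (3.3). □

*Proof of Theorem 3.* For each nonempty $A\subseteq O$, let $d^A$ minimize

$$\tfrac12\,x^{\mathsf T}Kx-\sum_{a\in A}K(a,a)\,x_a\qquad\text{over }x\in[0,1]^A.$$

The partial derivative in $x_a$ is $(Kx)(a)-K(a,a)$.

If $d^A_a<1$, optimality gives $(Kd^A)(a)\ge K(a,a)$. If $d^A_a=1$, the same inequality holds because $K$ has nonnegative entries. So Lemma 1 applies to $d^A$.

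If $d^A_a>0$, optimality gives $(Kd^A)(a)\le K(a,a)\le1$. Hence $(d^A)^{\mathsf T}Kd^A\le|A|$. The two lemmas now give, for every $u$,

$$\Pr\big[\,|C(u)\cap A|=1,\ u\nleftrightarrow S\,\big]\ \le\ (Kd^A)(u)\ \le\ 2\sqrt{|A|}\,\Pr[u\leftrightarrow O]. \tag{3.5}$$

The left side counts only the clusters that meet $A$ exactly once. To count every cluster that meets $O$, we combine subsets of all sizes. Put $m=|O|$ and

$$w_A=\frac1{|A|\binom m{|A|}},\qquad d=\sum_{\emptyset\ne A\subseteq O}w_A\,d^A.$$

Let $Y\subseteq O$ be nonempty, and order $O$ uniformly at random. The shortest prefix that meets $Y$ equals $A$ with probability $w_A$ if $|A\cap Y|=1$, and with probability zero otherwise. Therefore

$$\sum_{A:\,|A\cap Y|=1}w_A=1. \tag{3.6}$$

Taking $Y=\{v\}$ shows that $d_v\le1$.

Multiply (3.5) by $w_A$ and sum over $A$. By (3.6) with $Y=C(u)\cap O$, the left side becomes $\Pr[u\leftrightarrow O,\ u\nleftrightarrow S]$. On the right,

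$$\sum_Aw_A\sqrt{|A|}=\sum_{j=1}^m\frac1{\sqrt j}\le2\sqrt m.$$

This proves (3.1). □

#### 3.2.3 Quality of the Candidate Sets

We state the analysis for general $f$ and $g$, so that it also covers estimated spreads. The first part uses the familiar comparison with the best single element (Khuller et al. (1999)). The second uses a pessimistic estimator in the sense of Raghavan (1988).

**Lemma 3.** *Let $f$ and $g$ be monotone, submodular and zero at $\emptyset$. Let $F>0$, $0<\tau\le\theta$ and $B=4\sqrt k\,\tau$. Suppose that for every $S$ there is a random set $Q$, always satisfying $|Q|\le1$ and $g(Q)\le\tau$, such that*

$$\mathbb E f(Q\mid S)\ge\frac{F-f(S)}k,\qquad\mathbb E g(Q\mid S)\le\frac Bk. \tag{3.7}$$

*Then the $f$-value $ALG$ of the output of Algorithm 1 is at least $\frac16\min\{1,\theta/B\}F$. If $\theta\ge3B$, it is at least $(1-1/e)F$.*

*Proof.* The pruning rule has two properties.

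- **(P1)** Let $i<k$, $S\in\mathcal F_i$, $|Q|\le1$ and $g(S\cup Q)\le\theta$. Then some $S'\in\mathcal F_{i+1}$ has $f(S')\ge f(S\cup Q)$ and $g(S')\le g(S\cup Q)+\Delta$.
- **(P2)** $ALG$ is at least the value of every kept set, and of every $Q$ with $|Q|\le1$ and $g(Q)\le\theta$.

The first follows from the grouping. The second follows by applying the first repeatedly, adding the empty set in the later rounds.

*First bound.* Suppose that $ALG<\frac16\min\{1,\theta/B\}F$. Every kept set $S$ then has $F-f(S)>5F/6$. By (3.7), some outcome $Q$ satisfies

$$f(Q\mid S)\ge\frac{5F}{12}\Big(\frac1k+\frac{g(Q\mid S)}B\Big), \tag{3.8}$$

because the inequality holds in expectation.

Start from $S_0=\emptyset$. Given $S_i\in\mathcal F_i$, choose $Q_i$ as in (3.8). If $g(S_i\cup Q_i)\le\theta$, obtain $S_{i+1}$ from (P1). With $c_i=\sum_{j<i}g(Q_j\mid S_j)$, induction gives

$$f(S_i)\ge\frac{5F}{12}\Big(\frac ik+\frac{c_i}B\Big),\qquad g(S_i)\le c_i+i\Delta.$$

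If we reach $S_k$, then $ALG\ge5F/12$, a contradiction. Otherwise $g(S_i\cup Q_i)>\theta$ for some $i<k$, and so $c_{i+1}>0.9\theta$. By (P2) and subadditivity,

$$2\,ALG\ge f(S_i\cup Q_i)\ge\frac{5F}{12}\cdot\frac{0.9\,\theta}B=\frac{3\theta F}{8B}.$$

Since $3/16>1/6$, this is again a contradiction.

*Second bound.* Let $\theta\ge3B$. For $0\le i\le k$, with the convention $0^0=1$, define

$$\Psi_i(x,y)=\Big(1-\frac1k\Big)^{k-i}\Big(1-\frac xF\Big)+\exp\!\Big(\frac{y-\theta+(k-i)\big(\Delta+(e-1)B/k\big)}\tau\Big).$$

This function is nonincreasing in $x$ and increasing in $y$.

We have $0\le g(Q\mid S)\le\tau$, and $e^z\le1+(e-1)z$ on $[0,1]$. Hence $\mathbb E\,e^{g(Q\mid S)/\tau}\le e^{(e-1)B/(k\tau)}$. Together with (3.7), this gives, for $i<k$,

$$\mathbb E\,\Psi_{i+1}\big(f(S\cup Q),\ g(S\cup Q)+\Delta\big)\le\Psi_i\big(f(S),g(S)\big). \tag{3.9}$$

Since $\theta\ge3B$, we have $(0.9\theta-(e-1)B)/\tau\ge3\sqrt k$. Also $(1-1/k)^k\le e^{-1-1/(2k)}$ and $e^{3\sqrt k}\ge e\cdot e^{2\sqrt k}\ge e(2k+1)$. It follows that

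$$\Psi_0(0,0)\le\frac1e\cdot\frac{2k}{2k+1}+\frac1{e(2k+1)}=\frac1e.$$

Suppose that $ALG<(1-1/e)F$. We construct sets $S_i\in\mathcal F_i$ with $\Psi_i(f(S_i),g(S_i))\le1/e$, starting from $S_0=\emptyset$. Given $S_i$, inequality (3.9) provides an outcome $Q$ with

$$\Psi_{i+1}\big(f(S_i\cup Q),\ g(S_i\cup Q)+\Delta\big)\le1/e.$$

By (P2), $f(S_i\cup Q)\le2\,ALG$, so the first term of this potential is greater than $2/e-1$. If $g(S_i\cup Q)>\theta$, the second term would exceed $1$ and the potential would exceed $2/e$. Thus $g(S_i\cup Q)\le\theta$, and (P1) supplies $S_{i+1}$.

At $i=k$ we obtain $1-f(S_k)/F\le1/e$, which contradicts the assumption on $ALG$. □

*Proof of Theorem 2.* The output is feasible by construction. Let $O$ attain $F=OPT_{k,\tau}$. We may assume that $F>0$.

Given $S$, take $d$ from Theorem 3. Let $Q=\{v\}$ with probability $d_v/k$ for each $v\in O$, and let $Q=\emptyset$ with the remaining probability. This is a distribution because $d(O)\le k$. Moreover, $\sigma_N(Q)\le\sigma_N(O)\le\tau$.

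Sum the left inequality of (3.1) over the targets and the right inequality over the non-targets. This gives

$$\mathbb E\,\sigma_T(Q\mid S)\ge\frac{\sigma_T(O\mid S)}k\ge\frac{F-\sigma_T(S)}k,\qquad\mathbb E\,\sigma_N(Q\mid S)\le\frac{4\sqrt k\,\tau}k.$$

Lemma 3 now yields (a) and (b). The algorithm does not use $\tau$, so one output satisfies them for all $\tau$. □

#### 3.2.4 Implementation using Simulation

Exact spreads are #P-hard to compute. We therefore draw one batch of percolation samples and use it for all evaluations.

**Theorem 4.** *Let the network be undirected, and let $\theta\ge1$ and $0<\eta<1$. In time polynomial in the input size and $1/\eta$, one can find a set $S$ with $|S|\le k$ such that the following hold with probability at least $1-2^{-n}$:*

- *$\sigma_N(S)\le(1+2\eta)\theta$;*
- *for every $1\le\tau\le\theta$, bounds (a) and (b) of Theorem 2 hold with $\eta$ subtracted from their right sides.*

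*Proof.* Put $\zeta=\eta/(3k)$ and draw $\lceil2n^3/\zeta^2\rceil$ independent configurations. Let $f(S)$ and $g(S)$ be the average numbers of targets and non-targets joined to $S$. These are coverage functions, so they are monotone, submodular and zero at $\emptyset$.

By Hoeffding's inequality and a union bound, they are within $\zeta$ of $\sigma_T$ and $\sigma_N$ on all sets, except with probability $4\cdot2^ne^{-4n}\le2^{-n}$. Assume that this accuracy holds.

Run Algorithm 1 on $f,g$ with threshold $(1+\eta)\theta$. Put $\tau'=(1+\eta)\tau$. The random set $Q$ from the proof of Theorem 2 satisfies $g(Q)\le\tau+\zeta\le\tau'$, and

$$\mathbb E g(Q\mid S)\le\frac{4\sqrt k\,\tau}k+2\zeta\le\frac{4\sqrt k\,\tau'}k,$$

$$\mathbb E f(Q\mid S)\ge\frac{OPT_{k,\tau}-f(S)}k-3\zeta=\frac{(OPT_{k,\tau}-\eta)-f(S)}k.$$

If $OPT_{k,\tau}\le\eta$, the value bounds are trivial. Otherwise, apply Lemma 3 with $\tau'$ and $F=OPT_{k,\tau}-\eta$. The ratio of the two thresholds is unchanged, so we get the same factor $\alpha\le1-1/e$ as in Theorem 2. The true target spread is at least

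$$\alpha(OPT_{k,\tau}-\eta)-\zeta\ge\alpha\,OPT_{k,\tau}-\eta.$$

The true non-target spread is at most $(1+\eta)\theta+\zeta\le(1+2\eta)\theta$. □

For $\eta\le1/4$, this excess lies within the factor $3/2$ allowed in Theorem 1. The polynomial-time guarantee and the conditional lower bound therefore have the same exponent.

## CHAPTER 4. SUMMARY AND DISCUSSION

On undirected networks, CTIM has a purely multiplicative $O(\sqrt k)$-approximation. The factor $1-1/e$ also holds with no network-dependent error, against a threshold that is smaller by a factor $12\sqrt k$. Under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the optimal exponent of $k$ in the approximation ratio is $1/2$ for undirected networks and $1$ for directed networks. The improvement comes from treating the two spreads as functions of the same percolation clusters.

### 4.1 Future Work

1. **Threshold needed for $1-1/e$:** Theorem 1 shows, conditionally, that the exponent in Theorem 2(a) is optimal at $\tau=\theta$. We have not shown that the factor $\sqrt k$ in Theorem 2(b) is necessary.
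2. **Weaker assumptions:** It would be useful to prove Theorem 1 without SSEH.
3. **Experiments:** Our results are theoretical, and we have not optimized the constants or the number of samples. The performance of Algorithm 1 on real networks remains to be measured.
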